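# Posterior Matching at the Cost of Exact Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) usually buys accuracy with a steep loss of acceptance probability. Lu and Wong proposed to reduce this loss by comparing the posteriors of datasets, but did not determine the cost of doing so. We show that no acceptance probability need be lost if $K$ datasets are simulated at each proposed parameter. In every dominated model, accepting according to the overlap of the simulated and observed posteriors has the acceptance probability of the rejection sampler that knows the likelihood. It recovers the posterior of every scalar functional with root mean square Kolmogorov error at most $2/\sqrt K$. For a class of events with dual VC dimension $v\le K$, its worst-case error has order $\sqrt{v/K}$. A version learned from simulations alone attains the rate $K^{-1/2}$ for every fixed event, relative to the best regression function in a given class.

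Replication is necessary. There are problems in which exact rejection needs $M$ proposals, $O(M/\varepsilon^4)$ replicated simulations give accuracy $\varepsilon$, and every algorithm that simulates each parameter at most once needs $M^{\Omega(1/\varepsilon^2)}$. Finally, in sliced Wasserstein distance, the optimal worst-case entropy of ABC weights has order $I(1+1/(K\varepsilon^2))$, where $I$ is the mutual information between parameter and data. The oracle rule of Lu and Wong attains this order at $K=1$.

**Keywords:** approximate Bayesian computation; likelihood-free inference; posterior matching; simulation complexity; mutual information; VC dimension; sliced Wasserstein distance

## 1 Introduction

Many scientific models can be simulated although their likelihood cannot be evaluated. If the likelihood were available, one could sample the posterior by drawing a parameter from the prior and accepting it with probability proportional to its likelihood. ABC imitates this sampler: it simulates a dataset and accepts the parameter if that dataset resembles the observation.

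The imitation is expensive. Its bias is controlled by a tolerance, and its acceptance probability typically decays like the tolerance raised to the dimension of the data. Summary statistics reduce the exponent, but they can discard information (Fearnhead and Prangle, 2012; Barber et al., 2015).

Lu and Wong (2025) proposed to regard two datasets as similar when their posteriors are close. Their method, Adaptive Bayesian Inference (ABI), uses a marginally-augmented sliced Wasserstein distance, estimated by quantile regression. They prove that ABC in data space can have exponential cost and that oracle ABI is consistent. A lower bound on the acceptance probability of ABI enters their analysis as a hypothesis (their Assumption 2.1).

Two questions remain. What does posterior matching cost? And can a decision based on simulated data be nearly as efficient as one based on the likelihood, whatever the model? We answer both without assumptions on smoothness, identifiability, dimension, or dependence within a dataset.

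**Contributions.** First, we show that simulated data can replace the likelihood at an overhead that does not depend on the model (Theorem 3.1). With $\lceil4/\varepsilon^2\rceil$ datasets per proposal, one acceptance rule recovers the posterior of each scalar functional to accuracy $\varepsilon$, with no loss of acceptance probability. A model-independent overhead is possible for a class of posterior queries exactly when the class has finite VC dimension (Corollary 3.5).

Second, we remove the oracle. A procedure that uses only simulations returns one distribution that competes, on every event, with the best regression function in a given class (Theorem 3.2). Its simulation cost is polynomial in $1/\varepsilon$. Any algorithm that never repeats a parameter can need a number of simulations exponential in $1/\varepsilon^2$ for the same guarantee (Theorem 3.3).

Third, we determine the trade-off between information, replication and sliced Wasserstein accuracy up to universal constants (Theorem 3.6). This gives a bound on the acceptance probability of oracle ABI in terms of mutual information alone. It also shows that oracle ABI is worst-case optimal among rules that use one dataset per proposal.

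**Notation.** A model consists of a prior $\pi$ on $\Omega$ and a simulator $P_\theta$ on $\mathcal X$, where both spaces are standard Borel. An element of $\mathcal X$ is an entire dataset. We write $P_X$ for the prior predictive law and $\pi_x$ for the posterior. The observed dataset $X$ has law $P_X$, and statements about $x$ hold almost everywhere.

Our standing assumption is that $\pi_x\ll\pi$. This holds whenever the $P_\theta$ have densities with respect to a common $\sigma$-finite measure. Put

$$
\ell_x=\frac{d\pi_x}{d\pi},\qquad M(x)=\operatorname*{ess\,sup}_\theta\ell_x(\theta),\qquad \overline M=\mathbb E\int\ell_X^2\,d\pi,\qquad I=\mathbb E\,\mathrm{KL}(\pi_X\|\pi).
$$

The exact rejection sampler uses $M(x)$ proposals per draw on average, and $e^I\le\overline M\le\mathbb EM(X)$. We write $[n]=\{1,\dots,n\}$, $\psi_\#\mu$ for a pushforward, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ denotes universal constants.

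### 1.1 Approximate Bayesian Computation

Given $\theta\sim\pi$, a *bundle* $Z=(X_1,\dots,X_K)$ consists of $K$ independent draws from $P_\theta$. Let $P_Z$ be its marginal law and $\pi_z$ the posterior given $Z=z$.

A *weight* is a measurable function $w(z,x)\ge0$ with $\int w(z,x)P_Z(dz)=1$. Accepting $\theta$ with probability proportional to $w(Z,x)$ produces draws from

$$
\pi^w_x=\int\pi_z\,w(z,x)\,P_Z(dz).
$$

Every choice of summary, distance, kernel and tolerance defines a weight. We use two measures of cost:

$$
\mathsf N_w(x)=\operatorname*{ess\,sup}_z w(z,x),\qquad 
\mathsf H(w)=\mathbb E\int w(z,X)\log w(z,X)\,P_Z(dz).
$$

The first is the expected number of proposals per accepted draw under the best normalization. The second is the entropy that governs the logarithm of the sample size in importance sampling (Chatterjee and Diaconis, 2018). Always $\mathsf H(w)\le\mathbb E\log\mathsf N_w(X)$, with equality for rules that accept or reject deterministically.

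Weights also describe schemes that select one of $N$ proposals with probabilities computed from $x$ and all the simulated data. The selected bundle has density at most $N$ with respect to $P_Z$, so the selected parameter has law $\pi_x^w$ with $\mathsf N_w\le N$.

### 1.2 Distances between Posteriors

For a class $\mathcal A$ of events in $\Omega$, let $\|\mu-\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\mu(A)-\nu(A)|$. For measurability, we assume that $\mathcal A$ has a countable subclass such that each member of $\mathcal A$ is the pointwise limit of a sequence from it. Half-lines in $\mathbb R$ give the Kolmogorov distance $\mathrm{Kol}$. All subsets of a finite space give the total variation distance $\mathrm{TV}$.

The *dual VC dimension* $v(\mathcal A)$ is the largest $v$ for which some $v$ members of $\mathcal A$ cut $\Omega$ into $2^v$ nonempty cells. It is $1$ for the half-lines $(-\infty,t]$, $d$ for half-spaces in $\mathbb R^d$, and $\lfloor\log_2n\rfloor$ for all subsets of $[n]$. It is finite if and only if the usual VC dimension is finite (Assouad, 1983).

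On $\mathbb R^d$, the untrimmed order-one distance of Lu and Wong is

$$
\mathsf{MSW}(\mu,\nu)=\int W_1(\varphi_\#\mu,\varphi_\#\nu)\,\sigma_\lambda(d\varphi).
$$

Here $\varphi$ acts by projection. The measure $\sigma_\lambda$ is a mixture of the uniform laws on the coordinate vectors and on the unit sphere, with proportions $\lambda$ and $1-\lambda$. Our constants do not depend on $\lambda$.

### 1.3 Article Structure and Related Literature

**Related Works.** Classical cost analyses of ABC fix a summary and assume smoothness or asymptotic normality (Barber et al., 2015; Li and Fearnhead, 2018). Nguyen (2026) studies minimax statistical rates for ABC in nonparametric problems. The closest work to Theorem 3.6 is that of Bansal et al. (2026), who study the information a summary must carry to achieve a given posterior distortion. They obtain achievable rates by quantizing posteriors, together with converses. We allow all acceptance rules and any number of replicates. We know of no earlier accuracy bound for ABC that is uniform over models at the acceptance probability of exact rejection.

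Bornn et al. (2017) show that averaging a fixed ABC kernel over several datasets does not improve the efficiency of rejection sampling. Our rule is a nonlinear function of the bundle, so their result does not apply to it. Synthetic likelihood (Wood, 2010), Bayesian indirect likelihood (Drovandi et al., 2015) and ratio estimation (Thomas et al., 2022) use replicates to fit an auxiliary model at each parameter. The number of replicates in Theorem 3.1(ii) can be far too small to estimate $P_\theta$.

Several of our ingredients are known. The overlap of two posteriors is used as a similarity measure by Seeger (2002) and Ghahramani and Heller (2005). Lemma 2.1 rests on posterior resampling, which Jung et al. (2020) used to study generalization. Algorithm 2 applies the defensive forecasting method of Chernov and Vovk (2009), and its guarantee is in the spirit of omniprediction (Gopalan et al., 2022). Posterior draws serve as approximately sufficient statistics in Bhaduri et al. (2025). Our use of such draws in Theorem 3.6(ii) is a form of Maurey's empirical method (Pisier, 1981).

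**Organization of the Paper.** Section 2 presents the two procedures. Section 3 states their guarantees and the lower bounds. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Replicated Posterior Matching

We compare a simulated bundle with the observation through the overlap of their posteriors:

$$
r(z,x)=\int\ell_x\,d\pi_z=\int\frac{d\pi_x}{d\pi}\,\frac{d\pi_z}{d\pi}\,d\pi. \tag{2.1}
$$

This is a weight, because $\int\pi_zP_Z(dz)=\pi$. We write $\widehat\pi_x=\pi_x^r$. When $M(x)<\infty$, it is sampled as follows.

**Algorithm 1 (Overlap matching).**

1. Draw $\theta\sim\pi$.
2. Simulate a bundle $Z$ of $K$ datasets at $\theta$.
3. Accept $\theta$ with probability $r(Z,x)/M(x)$. Otherwise return to Step 1.

This is an oracle procedure, as is the version of ABI in Theorem 3.5 of Lu and Wong. Section 2.2 gives a procedure that needs no oracle.

### 2.1 Motivation: ABC Error as a Generalization Gap

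Small tolerances force every accepted posterior to be close to the target. Yet only the *mixture* of the accepted posteriors needs to be close. A bundle is more informative than one dataset, and its sharper posteriors can be mixed to form the target.

For example, let $P_\theta=\mathcal N(\theta,1)$ and take the limit of a diffuse Gaussian prior. Then $r$ is proportional to a Gaussian kernel in $\bar z-x$ with variance $1+1/K$, and $\widehat\pi_x=\mathcal N(x,1+2/K)$. The bias vanishes although the kernel does not shrink to a point.

The following identity holds in every model, including those in which $K$ datasets say little about $\theta$.

**Lemma 2.1 (Error Identity).** *Let $\theta\sim\pi$, let $Z$ be a bundle at $\theta$, and draw $\theta'\sim\pi_Z$ independently of $\theta$ given $Z$. For every bounded measurable $u:\mathcal X\times\Omega\to\mathbb R$,*

$$
\mathbb E\int u(X,\cdot)\,d(\pi_X-\widehat\pi_X)
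=\mathbb E\left[\frac1K\sum_{j=1}^Ku(X_j,\theta')-\int u(x,\theta')P_\theta(dx)\right].
$$

The right side is the gap between training and test performance of the output $\theta'$, trained on $K$ independent observations. Distribution-free learning bounds therefore become model-free bounds for ABC.

### 2.2 Learning the Weights from Simulations

Let $\mathcal F$ be a finite class of measurable functions $\mathcal X\to[0,1]$, such as a discretized neural network class. For $B\subseteq[N]$, $f\in\mathcal F$, a probability vector $p$ on $[N]$ and $j\in[N]$, put

$$
\Delta_{B,f}(x,p,j)=\big(p(B)-\mathbf 1_B(j)\big)^2-\big(f(x)-\mathbf 1_B(j)\big)^2 .
$$

**Algorithm 2 (Learned matching).**

1. Draw $\theta_1,\dots,\theta_N$ independently from $\pi$. Independently for $s=1,\dots,NK$, draw $J_s$ uniformly from $[N]$ and simulate $X_s\sim P_{\theta_{J_s}}$.
2. Start with $\omega_1(B,f)=1$ for all $(B,f)$. At stage $s$, define $p_s(x)$, for each $x$, as the lexicographically smallest probability vector $p$ satisfying
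$$
\max_{j\in[N]}\sum_{B,f}\omega_s(B,f)\,e^{2\Delta_{B,f}(x,p,j)}\le\sum_{B,f}\omega_s(B,f). \tag{2.2}
$$
Then set $\omega_{s+1}(B,f)=\omega_s(B,f)\exp\{2\Delta_{B,f}(X_s,p_s(X_s),J_s)\}$.
3. With $\bar p=(NK)^{-1}\sum_sp_s$, return $\widetilde\pi_x=\sum_{i}\bar p(x)_i\,\delta_{\theta_i}$.

We prove in the Appendix that (2.2) has a solution. Each parameter is simulated $K$ times on average. The weights depend on the simulated datasets and their labels $J_s$, but not on the parameter values.

## 3 Theoretical Analysis

### 3.1 Cost and Accuracy of the Two Procedures

Our main result compares overlap matching with the sampler that knows the likelihood.

**Theorem 3.1 (Model-Free Guarantee).** *The following hold for every model and every $K\ge1$.*

*(i) If $M(x)<\infty$, Algorithm 1 accepts each proposal with probability exactly $1/M(x)$. More generally, for every convex $\Phi:[0,\infty)\to\mathbb R$,*

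$$
\int\Phi(r(z,x))\,P_Z(dz)\le\int\Phi(\ell_x)\,d\pi .
$$

*In particular, $\mathsf H(r)\le I$.*

*(ii) For every measurable $\psi:\Omega\to\mathbb R$,*

$$
\mathbb E\,\mathrm{Kol}\big(\psi_\#\widehat\pi_X,\psi_\#\pi_X\big)^2\le\frac4K .
$$

*(iii) For every class $\mathcal A$,*

$$
\mathbb E\,\|\widehat\pi_X-\pi_X\|_{\mathcal A}^2\le\frac{C\,v(\mathcal A)}K .
$$

*Conversely, for every $\mathcal A$ and $K$, some model makes the left side at least $\frac1{64}\min\{1,v(\mathcal A)/K\}$.*

**Remark 3.1.** The rule does not depend on $\psi$ or $\mathcal A$. Part (ii) controls all credible intervals for $\psi(\theta)$ on the probability scale, however concentrated the posterior is. By part (iii), $K=O(d/\varepsilon^2)$ controls all linear projections in $\mathbb R^d$ simultaneously.

**Remark 3.2.** Under a diffuse prior, one may propose from $\pi(\cdot\mid B)$ for a region $B$ chosen from $x$. Algorithm 1 then samples $\widehat\pi_x(\cdot\mid B)$ with acceptance probability $\widehat\pi_x(B)/(M(x)\pi(B))$. It gains the same factor $1/\pi(B)$ as exact rejection.

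The next theorem does not assume that $\mathcal F$ is well specified.

**Theorem 3.2 (Guarantee without an Oracle).** *For every model and every measurable $A\subseteq\Omega$, the output of Algorithm 2 satisfies*

$$
\big\|\widetilde\pi_X(A)-\pi_X(A)\big\|_2
\le\min_{f\in\mathcal F}\big\|f(X)-\pi_X(A)\big\|_2
+\sqrt{\frac1{2K}+\frac{\log|\mathcal F|}{2NK}}+5\sqrt{\frac{\overline M}N}.
$$

*The norm on the left is over $X$ and the independent randomness of the algorithm.*

The last term has the order of the usual error bound for importance sampling with a known likelihood (Agapiou et al., 2017). Take $K=\lceil4/\varepsilon^2\rceil$ and $N=\lceil\max\{100\overline M/\varepsilon^2,\log|\mathcal F|\}\rceil$. The last two terms then sum to at most $\varepsilon$, and the number of simulations is

$$
O\big(\overline M\varepsilon^{-4}+\varepsilon^{-2}\log|\mathcal F|\big). \tag{3.1}
$$

One output has this guarantee for each event, so no slices or quantile levels need to be chosen in advance.

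### 3.2 Necessity of Replication

Neither guarantee is attainable with one dataset per parameter.

**Theorem 3.3 (Cost of Unreplicated Designs).** *Let $M\ge4$ be an integer and $0<\varepsilon\le1/9$.*

*(i) There is a model with a scalar parameter and $M(x)\equiv M$ in which every weight with $K=1$ and $\mathbb E\,\mathrm{Kol}(\pi^w_X,\pi_X)\le\varepsilon$ satisfies*

$$
\mathbb E\,\mathsf N_w(X)\ge\tfrac12(M/4)^{k/2},\qquad k=\lfloor1/(8\varepsilon)\rfloor .
$$

*(ii) There are a family of models with a common prior and $M(x)\equiv M$, and a class $\mathcal F$ with $\log|\mathcal F|\le M/\varepsilon^2$, with the following property. Consider any randomized, adaptive algorithm that sees $x$, makes at most*

$$
\tfrac18(M/4)^{k/2},\qquad k=\lfloor1/(65\varepsilon^2)\rfloor,
$$

*simulations at distinct parameters, and returns a distribution $\mu_x$. Then for some model in the family and some event $A$, the function $x\mapsto\pi_x(A)$ belongs to $\mathcal F$, but $\|\mu_X(A)-\pi_X(A)\|_2>\varepsilon$.*

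In part (i) the weight may use full knowledge of the model, while Algorithm 1 needs only $M\lceil4/\varepsilon^2\rceil$ simulations per draw. Part (ii) covers all unreplicated methods, including neural estimators. By (3.1), Algorithm 2 solves the same problem with $O(M/\varepsilon^4)$ simulations.

The order $v/\varepsilon^2$ of the number of replicates cannot in general be improved by choosing another weight.

**Theorem 3.4 (Number of Replicates).** *Let $0<\varepsilon\le1/4$. For all sufficiently large $n$ there is a model on $2n$ parameter values, with $M(x)\le2$, that has the following property. If $K\le(\log n)/(32\varepsilon^2)$ and $\mathbb E\,\mathrm{TV}(\pi^w_X,\pi_X)\le\varepsilon$, then $\mathbb E\,\mathsf N_w(X)\ge\varepsilon n^{1/8}/2$.*

**Corollary 3.5 (Characterization).** *A class $\mathcal A$ has finite VC dimension if and only if, for each $\varepsilon>0$, there are $K,L<\infty$ such that every model admits a weight with*

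$$
\mathsf N_w(x)\le L\,M(x)\qquad\text{and}\qquad\mathbb E\|\pi^w_X-\pi_X\|_{\mathcal A}\le\varepsilon .
$$

### 3.3 Information Cost under the MSW Distance

Let $\Omega\subseteq\mathbb R^d$. We measure accuracy relative to the spread of the posterior. With $\bar\theta_x$ the posterior mean, define

$$
\rho(x)^3=\iint|\langle\varphi,\vartheta-\bar\theta_x\rangle|^3\,\pi_x(d\vartheta)\,\sigma_\lambda(d\varphi),\qquad \rho^3=\mathbb E\rho(X)^3 .
$$

In this subsection we assume that $\rho$ and $I$ are finite.

**Theorem 3.6 (Information–Replication Trade-off).**

*(i) For every model and all integers $K,m\ge1$, there is a weight with*

$$
\mathsf H(w)\le mI,\qquad \mathbb E\,\mathsf{MSW}(\pi^w_X,\pi_X)\le\frac{12\rho}{\sqrt{mK}} .
$$

*For $m=1$ it is the overlap weight.*

*(ii) Let $K=1$ and $0<\varepsilon\le1$. The oracle ABI rule, which accepts $z$ when $\mathsf{MSW}(\pi_z,\pi_x)\le\varepsilon\rho(x)$, satisfies in every model*

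$$
\mathsf{MSW}(\pi^w_x,\pi_x)\le\varepsilon\rho(x),\qquad \mathbb E\log\mathsf N_w(X)\le C\left(1+\frac I{\varepsilon^2}\right).
$$

*(iii) For $I_0\ge1$ and $0<\varepsilon\le1/6$, there is a Gaussian model with $I\le I_0$ in which, for every $K$, every weight with $\mathbb E\,\mathsf{MSW}(\pi^w_X,\pi_X)\le\varepsilon\rho$ satisfies*

$$
\mathsf H(w)\ge\frac{I_0}{22}\left(1+\frac1{32K\varepsilon^2}\right).
$$

Take $m=\lceil144/(K\varepsilon^2)\rceil$ in part (i). Over models of all dimensions with $I\le I_0$, the optimal worst-case entropy at relative accuracy $\varepsilon$ therefore has order

$$
I_0\left(1+\frac1{K\varepsilon^2}\right).
$$

The dimension of the data plays no part. Oracle ABI attains this order at $K=1$. Replication then reduces it in proportion to $1/K$, until at $K\asymp\varepsilon^{-2}$ it reaches the order attained with a known likelihood.

## 4 Discussion

Posterior matching removes the dimension of the data from the cost of ABC, as Lu and Wong intended. With one dataset per proposal, however, every rule can have a cost exponential in the inverse accuracy. Replication reduces this to a polynomial overhead over likelihood-based sampling from the prior.

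The results have three limitations. First, the guarantees are averaged over the prior predictive law, so they say nothing about observations from a misspecified model. Second, Algorithm 2 is economical in simulations but not in computation, because it maintains $2^N|\mathcal F|$ weights. An efficient implementation is the main open problem. Third, for $m>1$, Theorem 3.6(i) bounds the entropy of the weight rather than its supremum. The two ends of the trade-off, Theorems 3.1(i) and 3.6(ii), do control acceptance probabilities.

# Appendix

## A Standard Tools

Besides Hoeffding's inequalities and elementary properties of relative entropy, we use the following facts. The $\xi_j$ are independent uniform signs.

**(T1) Symmetrization.** If $X_1,\dots,X_K$ are i.i.d. with law $P$ and $\mathcal U$ is a finite class of bounded functions, then

$$
\mathbb E\max_{u\in\mathcal U}\Big(\frac1K\sum_ju(X_j)-\int u\,dP\Big)\le\frac2K\,\mathbb E\max_{u\in\mathcal U}\sum_j\xi_ju(X_j).
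$$

**(T2) Maximal inequalities.** If a nonempty family $\mathcal S$ of subsets of $[K]$ has VC dimension at most $v$, then for all real $h_1,\dots,h_K$,

$$
\mathbb E\max_{S\in\mathcal S}\sum_{j\in S}\xi_jh_j\le C\sqrt v\,\Big(\sum_jh_j^2\Big)^{1/2}.
$$

This is Dudley's entropy bound combined with the VC covering bound for the measure proportional to $h_j^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). If $\mathcal S$ is totally ordered by inclusion, $C\sqrt v$ can be replaced by $1$. Indeed, Lévy's inequality for the partial sums $S_k$ in a compatible order gives $\mathbb E\max_{0\le k\le K}S_k\le2\mathbb ES_K^+=\mathbb E|S_K|$.

**(T3) The Knaster–Kuratowski–Mazurkiewicz lemma.** Let $F_1,\dots,F_N$ be closed subsets of the probability simplex on $[N]$. If every $p$ belongs to some $F_j$ with $p_j>0$, then $\bigcap_jF_j\ne\varnothing$.

## B Proofs and Technical Results

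### B.1 Proof of Lemma 2.1

Draw $X\sim P_\theta$ independently of $(Z,\theta')$ given $\theta$. Since $P_\theta(dx)=\ell_x(\theta)P_X(dx)$, the joint law of $(Z,X)$ is $r(z,x)P_Z(dz)P_X(dx)$. Hence $\widehat\pi_x$ is the law of $\theta'$ given $X=x$. The left side of the lemma is therefore $\mathbb Eu(X,\theta)-\mathbb Eu(X,\theta')$.

The pairs $(Z,\theta)$ and $(Z,\theta')$ have the same law, so

$$
\mathbb Eu(X,\theta)=\mathbb E\frac1K\sum_ju(X_j,\theta)=\mathbb E\frac1K\sum_ju(X_j,\theta').
$$

By conditional independence, $\mathbb Eu(X,\theta')=\mathbb E\int u(x,\theta')P_\theta(dx)$. Subtracting proves the lemma. ∎

### B.2 Proof of Theorem 3.1

**Cost.** For fixed $x$ we have $r(Z,x)=\mathbb E[\ell_x(\theta)\mid Z]$. Thus $r(Z,x)\le M(x)$ almost surely and $\mathbb Er(Z,x)=1$. The convex comparison is the conditional Jensen inequality.

**Accuracy.** By monotone convergence we may assume that $\mathcal A$ is finite. Let $A_x$ be the first member of $\mathcal A$ maximizing $|\pi_x(A)-\widehat\pi_x(A)|$. Set

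$$
h(x)=\pi_x(A_x)-\widehat\pi_x(A_x),\qquad u(x,\vartheta)=h(x)\,\mathbf 1\{\vartheta\in A_x\}.
$$

As $\vartheta$ varies, $u(\cdot,\vartheta)$ ranges over finitely many functions. Apply Lemma 2.1, bound its right side by the maximum over $\vartheta$, and use (T1) conditionally on $\theta$. This gives

$$
\mathbb Eh(X)^2\le\frac2K\,\mathbb E\max_\vartheta\sum_{j=1}^K\xi_jh(X_j)\mathbf 1\{\vartheta\in A_{X_j}\}. \tag{B.1}
$$

Given $Z$, consider the sets $S_\vartheta=\{j:\vartheta\in A_{X_j}\}$. If they shatter $J\subseteq[K]$, then the events $A_{X_j}$, $j\in J$, create all $2^{|J|}$ cells. Their VC dimension is therefore at most $v(\mathcal A)$. Each $X_j$ has marginal law $P_X$, so (T2) and Jensen's inequality give

$$
\|h(X)\|_2^2\le2C\sqrt{v(\mathcal A)/K}\;\|h(X)\|_2 .
$$

This proves the upper bound in (iii).

For (ii), take the events $\{\psi\le t\}$ with $t$ rational. The sets $S_\vartheta$ are then totally ordered by inclusion. Hence (B.1) and (T2) give $\|h(X)\|_2\le2/\sqrt K$.

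**Sharpness.** Let $1\le v\le v(\mathcal A)$ be finite. Choose $A_1,\dots,A_v\in\mathcal A$ creating $2^v$ cells, and choose one point in each cell. Identify these points with $\{-1,1\}^v$, so that $A_j$ becomes $\{\theta_j=1\}$, and give them the uniform prior.

Put $a^2=\min\{1,v/(4K)\}$. A dataset is a pair $x=(j,s)\in[v]\times\{-1,1\}$, with probability $(1+as\theta_j)/(2v)$. Then $\ell_x(\theta)=1+as\theta_j$.

Write $b_j(Z)=\mathbb E[\theta_j\mid Z]$, so that $r(Z,x)=1+as\,b_j(Z)$. The mean of $\theta_j$ is $as$ under $\pi_x$ and $as\,\mathbb Eb_j^2$ under $\widehat\pi_x$.

A bundle observes coordinate $j$ on average $K/v$ times, and each such observation carries information at most $a^2$. Pinsker's inequality gives

$$
\mathbb Eb_j^2\le2I(\theta_j;Z)\le2Ka^2/v\le\tfrac12 .
$$

Thus $|\pi_x(A_j)-\widehat\pi_x(A_j)|\ge a/4$ for every $x=(j,s)$. Finally, $a^2/16\ge\min\{1,v/K\}/64$. ∎

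### B.3 Proof of Theorem 3.2

**Existence of the forecasts.** Fix $x,p,B,f$. Let $b=p(B)$ and $Y=\mathbf 1_B(J)$ with $J\sim p$. Then

$$
\Delta_{B,f}(x,p,J)=-(b-f(x))^2-2(b-f(x))(Y-b).
$$

Hoeffding's lemma, $\mathbb Ee^{t(Y-b)}\le e^{t^2/8}$, gives $\sum_jp_je^{2\Delta_{B,f}(x,p,j)}\le1$.

Sum this inequality with the weights $\omega_s(B,f)$. It follows that every $p$ satisfies the $j$th inequality in (2.2) for some $j$ with $p_j>0$. By (T3), some $p$ satisfies all of them. The solution set is compact and is defined by inequalities continuous in $p$, $\omega_s$ and $(f(x))_{f\in\mathcal F}$. Its lexicographic minimum is therefore measurable.

By (2.2), the total weight $\sum_{B,f}\omega_s(B,f)$ never increases. Consequently, for every $(B,f)$,

$$
\frac1{NK}\sum_{s=1}^{NK}\Delta_{B,f}(X_s,p_s(X_s),J_s)\le R:=\frac{N\log2+\log|\mathcal F|}{2NK}. \tag{B.2}
$$

**Risk under the sampled prior.** Fix $A$ and $f$. Put $B=\{i:\theta_i\in A\}$ and

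$$
\alpha(x)=\pi_x(A),\qquad D(x)=\frac1N\sum_i\ell_x(\theta_i),\qquad \beta(x)=\frac{\sum_{i\in B}\ell_x(\theta_i)}{\sum_i\ell_x(\theta_i)},
$$

with $0/0=0$. Given the $\theta_i$ and the past, $X_s$ has law $D\,dP_X$, and $J_s\in B$ has conditional probability $\beta(X_s)$.

For a random function $g$, write $\|g\|_D^2=\mathbb E\int g^2D\,dP_X$. The $s$th summand in (B.2) has expectation $\|p_s(\cdot)(B)-\beta\|_D^2-\|f-\beta\|_D^2$. Let $\widetilde\alpha(x)=\widetilde\pi_x(A)$. Convexity gives $\|\widetilde\alpha-\beta\|_D^2\le\|f-\beta\|_D^2+R$, and hence

$$
\|\widetilde\alpha-\alpha\|_D\le\|f-\alpha\|_D+\sqrt R+2\|\beta-\alpha\|_D. \tag{B.3}
$$

**Return to the true prior.** Since $\mathbb ED(x)=1$, we have $\|f-\alpha\|_D=\|f(X)-\alpha(X)\|_2$. Both $D-1$ and

$$
S=D(\beta-\alpha)=\frac1N\sum_i\ell_x(\theta_i)\big(\mathbf 1_A(\theta_i)-\alpha(x)\big)
$$

are averages of centered i.i.d. variables. Their second moments, integrated over $P_X$, are at most $\overline M/N$.

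Treating $D\ge1/2$ and $D<1/2$ separately gives $D(\beta-\alpha)^2\le2S^2+2(D-1)^2$. Thus $\|\beta-\alpha\|_D\le2\sqrt{\overline M/N}$.

Finally, $|\widetilde\alpha-\alpha|\le1$ and $|1-\sqrt D|\le|1-D|$, so

$$
\|\widetilde\alpha(X)-\alpha(X)\|_2\le\|\widetilde\alpha-\alpha\|_D+\sqrt{\overline M/N}.
$$

Combine this with (B.3) and minimize over $f$. ∎

### B.4 Proof of Theorem 3.3

For $k\ge1$, put $n=Mk$. Consider the following *decoy model*. The parameter is uniform on $[n]$, and a dataset is a uniformly chosen $k$-element subset containing it. Then $P_X$ is uniform on the $k$-element subsets, $\pi_x$ is uniform on $x$, and $M(x)=M$.

A given set of $j$ points lies in $X'\sim P_X$ with probability at most $M^{-j}$. A union bound over subsets of $x$ gives

$$
\mathbb P\big(|X'\cap x|>k/2\big)\le2^kM^{-k/2}=(4/M)^{k/2}. \tag{B.4}
$$

**Part (i).** Take $k=\lfloor1/(8\varepsilon)\rfloor$. The masses that two laws give to a point differ by at most twice their Kolmogorov distance. Hence the mass given to the set $X$ satisfies $\mathbb E\,\pi^w_X(X)\ge1-2k\varepsilon\ge3/4$. On the other hand, by (B.4),

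$$
\pi^w_x(x)=\int\frac{|z\cap x|}k\,w(z,x)\,P_Z(dz)\le\frac12+\frac12\,\mathsf N_w(x)(4/M)^{k/2}.
$$

Taking expectations proves the claim.

**Part (ii).** Take $k=\lfloor1/(65\varepsilon^2)\rfloor$ and $T=\lfloor(M/4)^{k/2}/8\rfloor$. Let $\pi$ be uniform on $[\Lambda]$, where $\Lambda\ge8(T+1)^2$ is a multiple of $n$.

The family is indexed by the colorings $c:[\Lambda]\to[n]$ whose color classes have equal size. At $\theta$, the simulator returns a decoy dataset for $c(\theta)$. In each such model $P_X$ is uniform, $M(x)=M$, and

$$
\pi_x(c^{-1}(S))=|x\cap S|/k\qquad(S\subseteq[n]).
$$

Let $\mathcal F$ consist of these $2^n$ functions of $x$. Then $\log|\mathcal F|\le Mk\le M/\varepsilon^2$.

Choose $c$ uniformly. The observation $X$ is independent of $c$. Run the algorithm, and draw $\theta^\dagger\sim\mu_X$. This process visits at most $T+1$ distinct parameters, whose colors are sampled without replacement. They can be coupled with independent uniform colors, with failure probability at most $(T+1)^2/\Lambda\le1/8$.

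With independent colors, the successive simulated datasets are i.i.d. with law $P_X$, regardless of adaptivity. Given the transcript, the color of a queried parameter is uniform on its dataset. The color of any other parameter is uniform on $[n]$, and so lies in $X$ with probability $1/M\le1/2$. Therefore, by (B.4),

$$
\mathbb P\big(c(\theta^\dagger)\in X\big)\le\frac12+T(4/M)^{k/2}+\frac18\le\frac34. \tag{B.5}
$$

Let $\nu=c_\#\mu_X$ and $\eta=\nu-c_\#\pi_X$. The signed measure $\eta$ has total mass zero. For an independent uniform subset $S$ of $[n]$,

$$
\mathbb E_S\,\eta(S)^2=\frac14\sum_i\eta(i)^2\ge\frac{(1-\nu(X))^2}{4k}.
$$

By (B.5) and Jensen's inequality, the expectation of the right side is at least $1/(64k)>\varepsilon^2$. Some fixed pair $(c,S)$ therefore has mean square error greater than $\varepsilon^2$. Take $A=c^{-1}(S)$. ∎

### B.5 Proofs of Theorem 3.4 and Corollary 3.5

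Let $\pi$ be uniform on $[n]\times\{-1,1\}$, and let

$$
P_{(i,s)}(x)=2^{-n}(1+4\varepsilon sx_i),\qquad x\in\{-1,1\}^n .
$$

Then $P_X$ is uniform and $M(x)=1+4\varepsilon\le2$.

The function $g_x(i,s)=sx_i$ has mean $4\varepsilon$ under $\pi_x$. The accuracy assumption thus gives $\mathbb E\int g_X\,d\pi^w_X\ge2\varepsilon$. Under $\pi_z$, the mean of $g_x$ is $\sum_ix_ib_i(z)$, where $b_i(z)=\pi_z(i,1)-\pi_z(i,-1)$.

Let $E_x=\{z:\sum_ix_ib_i(z)>\varepsilon\}$. Flipping coordinate $i$ in all datasets of a bundle preserves $P_Z$ and changes only the sign of $b_i$. Hence $q=P_Z(E_x)$ does not depend on $x$. Since $\int g_x\,d\pi_z\le\varepsilon+\mathbf 1_{E_x}(z)$, we obtain

$$
\varepsilon\le q\,\mathbb E\,\mathsf N_w(X). \tag{B.6}
$$

It remains to bound $q$. We have $\sum_ib_i(z)^2\le\max_\vartheta\pi_z(\vartheta)$. Average over a uniform $x$ and apply Hoeffding's inequality. For $\tau>0$ this gives

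$$
q\le e^{-\varepsilon^2/(2\tau)}+\mathbb P\Big(\max_\vartheta\pi_Z(\vartheta)>\tau\Big)
\le e^{-\varepsilon^2/(2\tau)}+\tau^{-1}\,\mathbb P\big(\pi_Z(\theta)>\tau\big),
$$

where $\theta$ is the parameter that generated $Z$.

Let $L_\theta$ and $\bar L$ be the densities of $P_\theta^{\otimes K}$ and $P_Z$ with respect to the uniform law. Then $\pi_Z(\theta)=L_\theta(Z)/(2n\bar L(Z))$. Moreover, for $u>0$,

$$
\mathbb P(\bar L(Z)<u)\le u,\qquad \mathbb EL_\theta(Z)=(1+16\varepsilon^2)^K\le\sqrt n .
$$

By Markov's inequality, $\mathbb P(\pi_Z(\theta)>\tau)\le u+1/(2\sqrt n\,\tau u)$. With $\tau=n^{-1/12}$ and $u=n^{-5/24}$, we get

$$
q\le e^{-\varepsilon^2n^{1/12}/2}+\tfrac32n^{-1/8}\le2n^{-1/8}
$$

for large $n$. Together with (B.6), this proves Theorem 3.4.

For the corollary, finite VC dimension implies $v(\mathcal A)<\infty$, and Theorem 3.1 applies with $L=1$. If the VC dimension is infinite, place the model above on a shattered set of $2n$ points. There $\|\cdot\|_{\mathcal A}$ equals total variation. For $\varepsilon=1/4$ and any fixed $K,L$, Theorem 3.4 contradicts $\mathsf N_w\le2L$ once $n$ is large. ∎

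### B.6 Proof of Theorem 3.6

We use the fact that $W_1$ on the line is the $L^1$ distance between distribution functions. We also use the following consequence of Markov's inequality:

$$
\int_0^\infty\sqrt{\mathbb P(|V|\ge u)}\,du\le3\|V\|_3 . \tag{B.7}
$$

**Part (i): the weight.** Draw $Z^*=(X_1,\dots,X_K)\sim P_Z$, and put $X=X_1$. Given $Z^*$, let $Y=(\theta_1,\dots,\theta_m)$ consist of independent draws from $\pi_{Z^*}$. Given $Y$, let $Z$ be an independent copy of $Z^*$.

Write $Z'=(X_2,\dots,X_K)$. The $\theta_j$ are conditionally i.i.d. given $(X,Z')$, so

$$
I(X;Z)\le I(X;Y)\le I(X;Z')+I(X;Y\mid Z')\le I(X;Z')+mI(X;\theta_1\mid Z').
$$

Given $\theta_1$, the $X_j$ are i.i.d. with law $P_{\theta_1}$. Thus $I(X;Z')+I(X;\theta_1\mid Z')=I$, and so $I(X;Z)\le mI$.

Let $w$ be the density of $(Z,X)$ with respect to $P_Z\otimes P_X$. It is a weight with $\mathsf H(w)=I(X;Z)\le mI$. For $m=1$ it equals $r$. Furthermore,

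$$
\pi_X=\mathbb E[\pi_{Z^*}\mid X],\qquad \pi^w_X=\mathbb E\big[\,\mathbb E[\pi_{Z^*}\mid Y]\;\big|\;X\big].
$$

**Part (i): the error.** Fix $\varphi$, and write $\psi=\langle\varphi,\cdot\rangle$ and $\psi_j=\psi(\theta_j)$. For $t\in\mathbb R$, put

$$
F_t=\pi_{Z^*}(\psi\le t),\qquad G_t=\mathbb E[F_t\mid Y],\qquad e_t(X)=\mathbb E[F_t-G_t\mid X],
$$

and let $h_t=\operatorname{sign}e_t$. The datasets in $Z^*$ play symmetric roles, and $F_t-G_t$ is orthogonal to every function of $Y$. Therefore

$$
\mathbb E|e_t(X)|=\mathbb E\left[(F_t-G_t)\left(\frac1K\sum_jh_t(X_j)-\int h_t\,dP_{\theta_1}\right)\right].
$$

The Cauchy–Schwarz inequality, applied conditionally on $\theta_1$, gives

$$
\mathbb E|e_t(X)|\le K^{-1/2}\,\mathbb E\sqrt{\mathbb E[(F_t-G_t)^2\mid\theta_1]}. \tag{B.8}
$$

Since $\theta_1$ is part of $Y$, the inner expectation can only increase if $G_t$ is replaced by the $Y$-measurable variable $\widehat F_t=m^{-1}\sum_j\mathbf 1\{\psi_j\le t\}$.

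Let $q_t=\pi_{Z^*}(|\psi-\psi_1|\ge|t-\psi_1|)$. Both $|F_t-\mathbf 1\{\psi_1\le t\}|$ and $F_t(1-F_t)$ are at most $q_t$. Thus

$$
\mathbb E[(F_t-\widehat F_t)^2\mid Z^*,\theta_1]\le\frac{q_t^2+(m-1)q_t}{m^2}\le\frac{q_t}m .
$$

Let $\theta_0$ be one more conditionally independent draw from $\pi_{Z^*}$. Integrate (B.8) over $t$, substitute $u=|t-\psi_1|$, and use Jensen's inequality and (B.7):

$$
\mathbb EW_1(\varphi_\#\pi^w_X,\varphi_\#\pi_X)
\le\frac2{\sqrt{mK}}\int_0^\infty\sqrt{\mathbb P(|\psi_0-\psi_1|\ge u)}\,du
\le\frac{6\|\psi_0-\psi_1\|_3}{\sqrt{mK}} .
$$

Each pair $(\theta_j,X)$ has the law of $(\theta,X)$. Hence $\|\psi_0-\psi_1\|_3\le2\|\langle\varphi,\theta-\bar\theta_X\rangle\|_3$. Integrating over $\varphi$ and using Jensen's inequality proves (i).

**Part (ii).** The error bound follows from the convexity of $\mathsf{MSW}$ under mixtures, as in Lu and Wong. It remains to bound the acceptance probability $p(x)=1/\mathsf N_w(x)$. The argument also shows that $p(x)>0$ almost everywhere.

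Take $m=\lceil576/\varepsilon^2\rceil$, and let $\widehat\mu_y$ be the empirical measure of $y\in\Omega^m$. Suppose $y\sim\pi_x^{\otimes m}$. An empirical distribution function has mean absolute error at most $\sqrt{F(1-F)/m}$ at each point. By (B.7),

$$
\mathbb E_y\,\mathsf{MSW}(\widehat\mu_y,\pi_x)\le6\rho(x)/\sqrt m\le\varepsilon\rho(x)/4 .
$$

Thus $S_x=\{y:\mathsf{MSW}(\widehat\mu_y,\pi_x)\le\varepsilon\rho(x)/2\}$ has $\pi_x^{\otimes m}$-probability at least $1/2$. The inequality $\mathrm{KL}(P\|Q)\ge P(S)\log(1/Q(S))-\log2$ now gives

$$
-\log\pi^{\otimes m}(S_x)\le2m\,\mathrm{KL}(\pi_x\|\pi)+2\log2. \tag{B.9}
$$

Fix $y$, and let $\nu_y$ be the restriction of $P_X$ to $\{x:y\in S_x\}$. If $y\in S_x\cap S_{x'}$ and $\rho(x')\le\rho(x)$, the triangle inequality shows that $x'$ is accepted when $x$ is observed. Hence, whenever $y\in S_x$,

$$
p(x)\ge U_y(x):=\nu_y\{x':\rho(x')\le\rho(x)\}.
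$$

The rank function $U_y$ satisfies $\nu_y(U_y\le t)\le t$ for $t\ge0$. It follows that $\int p^{-1/2}d\nu_y\le\int_0^1t^{-1/2}dt=2$. Integrating over $y\sim\pi^{\otimes m}$ gives

$$
\mathbb E\big[\pi^{\otimes m}(S_X)\,p(X)^{-1/2}\big]\le2 .
$$

By Jensen's inequality and (B.9), $\mathbb E\log(1/p(X))\le4mI+6\log2$.

**Part (iii).** Put $b=4\varepsilon$, $a^2=b^2/(1-b^2)$ and $d=\lfloor I_0/b^2\rfloor$. Let $\pi=\mathcal N(0,\mathrm{Id}_d)$ and $P_\theta=\mathcal N(a\theta,\mathrm{Id}_d)$. Since $b^2\le1/2$ and $I_0\ge1$,

$$
I=-\tfrac d2\log(1-b^2)\le db^2\le I_0,\qquad db^2\ge I_0/2 .
$$

With $\kappa=\sqrt{2/\pi}$, the mean absolute value of a standard normal variable, we have $\rho\le(2\kappa)^{1/3}<1.17$.

The posterior mean given $X$ has law $\mathcal N(0,b^2\mathrm{Id}_d)$. The posterior mean given $Z$ has law $\mathcal N(0,s\,\mathrm{Id}_d)$, where

$$
\frac1s=1+\frac1{Ka^2}\ge1+\frac1{32K\varepsilon^2}.
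$$

Assume $\mathsf H(w)<\infty$, and let $\gamma_x$ be the mean of $\pi^w_x$. Write $|\cdot|_1$ and $|\cdot|_2$ for the vector norms. The variational formula for relative entropy gives, for every $t\in\mathbb R^d$,

$$
\langle t,\gamma_x\rangle-\tfrac s2|t|_2^2\le\int w(z,x)\log w(z,x)\,P_Z(dz).
$$

Optimizing over $t$ and averaging over $x$ yields $\mathbb E|\gamma_X|_2^2\le2s\,\mathsf H(w)$.

If two laws have means differing by $\delta$, their $\mathsf{MSW}$ distance is at least $\int|\langle\varphi,\delta\rangle|\,d\sigma_\lambda$. This is at least $\kappa|\delta|_1/d$, because the coordinate average is $|\delta|_1/d$ and the spherical average is at least $\kappa|\delta|_2/\sqrt d$. Consequently,

$$
1.17\,\varepsilon\ge\frac\kappa d\big(\mathbb E|\bar\theta_X|_1-\mathbb E|\gamma_X|_1\big)\ge\kappa\left(\kappa b-\sqrt{2s\,\mathsf H(w)/d}\right).
$$

Since $b=4\varepsilon$, we obtain $\sqrt{2s\,\mathsf H(w)/d}\ge0.43\,b$. Therefore

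$$
\mathsf H(w)\ge\frac{db^2}{11s}\ge\frac{I_0}{22}\left(1+\frac1{32K\varepsilon^2}\right).\qquad∎
$$
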